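\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{notation}{Notation}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\J}{\mathcal J}

\begin{document}

\title{Two-machine routing open shop on a tree:\\
a short proof of the Chernykh--Lgotina theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the two-machine routing open shop on a tree, two machines leave a depot,
process jobs placed at the nodes, and must be back as early as possible.
Chernykh and Lgotina simplify an instance by steps that preserve the standard
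lower bound on the makespan. They proved that if the simplified instance has
only one node, or an overloaded edge, or a superoverloaded node, then a
schedule attaining the bound can be found in linear time.

We give a short self-contained proof. One schedule, written down directly on
the original tree, handles all three outcomes, and the simplification never
has to be carried out. The same argument yields their four sufficient
conditions on the original instance. In the last of these it removes one
hypothesis and lowers a coefficient from $3/2$ to $1$, which is best possible.
\end{abstract}

\noindent\textbf{Keywords:} scheduling; routing open shop; standard lower
bound; normal schedule; instance reduction; diagonal job

\section{Introduction}

In an open shop every job needs one operation on every machine, in any order,
and neither a job nor a machine can take part in two operations at once.
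Gonzalez and Sahni \cite{GoSa} showed that for two machines the minimum
makespan is the larger of the maximum machine load and the maximum job length.
Their linear-time algorithm sets aside one job, now called the \emph{diagonal}
job, and passes all the others through the machines in the same direction.

In the \emph{routing} open shop of Averbakh, Berman and Chernykh
\cite{ABC05,ABC06}, the jobs sit at the nodes of a network, and the machines
travel to them from a depot and back. With two machines the problem is NP-hard
already on a single edge \cite{ABC06}. One therefore looks for classes of
instances that have a \emph{normal} schedule, that is, a schedule attaining
the standard lower bound. For a single edge, Kononov \cite{Ko} obtained such
classes from the Gonzalez--Sahni algorithm. Chernykh and Pyatkin obtained
another from the notion of a superoverloaded node \cite{ChPy17}, and developed
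this approach in \cite{ChPy20,ChPy21}.

Chernykh and Lgotina \cite{ChLg} treated arbitrary trees, that is, the problem
$RO2|G=tree|R_{\max}$. They merge jobs and contract terminal edges without
changing the lower bound. Their main theorem \cite[Theorem~4.3]{ChLg} gives a
normal schedule in linear time whenever the result has only one node, an
overloaded edge or a superoverloaded node. To prove it, they show that at most
one node or edge is overloaded and deduce that the reduced network is a chain.
They then use the Gonzalez--Sahni algorithm for the first outcome, a special
schedule for the second, and the better of two further schedules for the
third. Later work on trees includes the preemptive \cite{AgCh} and the
proportionate \cite{ChKrSh} variants. We know of no proof of the theorem
simpler than the original one.

\medskip

Here we prove the theorem with a single schedule. Fix a node $v$ and some of
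the jobs and branches attached to it. The first machine does these first and
everything else on its way home. The second machine does everything else on
its way to $v$, and these last. Two inequalities guarantee feasibility. For an
overloaded edge we choose one branch, and for the other two outcomes we choose
all the jobs and branches at $v$ but one. We need no count of overloaded nodes
and edges, no description of the reduced network, no partition procedure and
no comparison of schedules.

The ingredients have the following origins. The rule that selects the omitted
job or branch and orders the rest is that of Gonzalez and Sahni, in the form
used in \cite{Ko,ChLg}; we include its short proof. Subtree weights, and the
view of a branch as one long job, are taken from \cite{ChLg}, where the
machines also work through a chain in opposite directions. Our contribution is
the observation that the whole remainder of the tree can be scheduled together
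with the diagonal job, which makes the three outcomes cases of one lemma.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:reduction}
recalls the reduction. The schedule and the main theorem are in
Section~\ref{sec:cases}. Section~\ref{sec:conditions} derives sufficient
conditions on the original instance, and Section~\ref{sec:conclusion}
concludes.

\section{Preliminary notes}\label{sec:prelim}

An instance consists of a tree $G=\langle V,E\rangle$ with travel times
$\tau(e)\geqslant0$, a depot $v_0\in V$, and $n\geqslant1$ jobs. The set of
jobs located at $v$ is $\J(v)$. It is non-empty for $v\ne v_0$, so
$|V|\leqslant n+1$. Job $J_j$ must be processed at its node, without
interruption, for $a_j\geqslant0$ time units by machine $M_1$ and for
$b_j\geqslant0$ time units by machine $M_2$. Operations of the same job, or of
the same machine, may not overlap. Both machines are at $v_0$ at time $0$, and
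they do not obstruct each other when traveling. The \emph{makespan} is the
time by which both have finished their operations and returned to $v_0$.

We root $G$ at $v_0$, write $G_v$ for the subtree formed by $v$ and its
descendants, and put $h(v)=\dist(v_0,v)$. The machine loads are
$\ell_1=\sum_j a_j$ and $\ell_2=\sum_j b_j$, the length of $J_j$ is
$d_j=a_j+b_j$, and a shortest tour of $G$ has length
$T^*=2\sum_{e\in E}\tau(e)$. Each machine has to tour $G$, and each job has to
be reached, processed and left. Hence the makespan is at least the
\emph{standard lower bound} \cite{ABC05}
\begin{equation}\label{eq:SLB}
\bar R=\max\Bigl\{\ell_1+T^*,\ \ell_2+T^*,\
\max_{v\in V,\ J_j\in\J(v)}\bigl(d_j+2h(v)\bigr)\Bigr\}.
\end{equation}
A feasible schedule of makespan $\bar R$ is \emph{normal}. Such a schedule is
optimal.

\begin{definition}
A \emph{block at $v$} is either a job of $\J(v)$ or a \emph{branch}, which
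consists of an edge $[v,u]$ to a child $u$, the subtree $G_u$, and the jobs in
$G_u$. A machine \emph{serves} a block $X$ by making a depth-first round trip
through $X$ from $v$ and processing all the jobs of $X$, without idling. This
takes time $a(X)$ for $M_1$ and $b(X)$ for $M_2$. The \emph{length} of $X$ is
$d(X)=a(X)+b(X)$. We put $t(X)=\tau([v,u])$ for a branch and $t(X)=0$ for a
job.
\end{definition}

Thus the service of $X$ begins and ends with $t(X)$ units of travel.

\begin{notation}
For a node $v$:
\begin{itemize}
\item $W(v)$ is the total length of the blocks at $v$;
\item $D(v)$ is the largest length of a block at $v$;
\item $C(v)=\bar R-2h(v)$ and $L(v)=W(v_0)-\bar R-2h(v)$.
\end{itemize}
\end{notation}

The number $W(v)$ is the total length of the jobs in $G_v$ plus four times the
total travel time of its edges, which is the weight of $G_v$ in \cite{ChLg}.
The branch through $[v,u]$ has length $W(u)+4\tau([v,u])$. By
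\eqref{eq:SLB} we have $W(v_0)=\ell_1+\ell_2+2T^*\leqslant2\bar R$, and so
\begin{equation}\label{eq:LC}
L(v)\leqslant C(v).
\end{equation}
The blocks at $v$ use no edge of the path from $v_0$ to $v$. Therefore
\eqref{eq:SLB} also gives
\begin{equation}\label{eq:local}
\sum_{X\text{ at }v}a(X)\leqslant C(v),\qquad
\sum_{X\text{ at }v}b(X)\leqslant C(v),\qquad
d_j\leqslant C(v)\ \text{ for }J_j\in\J(v).
\end{equation}

\section{Instance reduction}\label{sec:reduction}

The following notions from \cite{ChLg} are needed to state the theorem.

\begin{definition}
An \emph{aggregation} replaces several jobs at one node by a single job,
adding up their processing times on each machine. A \emph{contraction} applies
to an edge $e=[v,u]$, where $u\ne v_0$ is a leaf holding exactly one job. It
moves this job to $v$, adds $2\tau(e)$ to both of its processing times, and
deletes $u$ and $e$. A step of either kind is \emph{valid} if it leaves
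$\bar R$ unchanged. A \emph{reduction} of an instance $I$ is any instance
obtained from $I$ by zero or more valid steps.
\end{definition}

\begin{definition}\label{def:over}
An edge $e=[v,u]$, where $u\ne v_0$ is a leaf whose only job is $J_j$, is
\emph{overloaded} if $d_j+4\tau(e)>C(v)$. A node $v$ is
\emph{superoverloaded} if $\J(v)$ splits into three sets, any two of which
together have total length greater than $C(v)$.
\end{definition}

In \cite{ChPy17,ChLg} each of the three sets is also required to have total
length at most $C(v)$; we shall not use this. The theorem in \cite{ChLg}
concerns the particular reduction produced by a procedure called
\texttt{Reduction}.\footnote{All steps of that procedure are specified to be
valid \cite[Lemma~3.6]{ChLg}, and we read it accordingly. Its last stage
regroups the jobs of one node, and the grouping rule printed in the arXiv
version does not always meet this specification. If at least two jobs remain
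at the node, this is harmless. Undoing the regrouping does not raise $\bar R$
and preserves each condition of Theorem~\ref{theo:main}, so the theorem still
applies. An invalid merger of all the jobs of the node has to be excluded: in
Example~\ref{ex:tight} it would create an overloaded edge, although no normal
schedule exists.} We allow an arbitrary reduction, and use only the following
property.

\begin{proposition}\label{prop:invariance}
Let $\tilde I$ be a reduction of $I$, and let $v$ be a node of $\tilde I$.
Then $W(v)$, $C(v)$ and $L(v)$ are the same in both instances, and $D(v)$ is
no larger in $I$ than in $\tilde I$.
\end{proposition}

\begin{proof}
A contraction of $e$ only turns $2\tau(e)$ units of travel into processing for
each machine. So a step that does not delete $v$ leaves the lengths of the
blocks at $v$ as they are, unless it is an aggregation at $v$, which replaces
some of them by their sum. Hence $W(v)$ and $W(v_0)$ are unchanged and $D(v)$
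does not decrease. The values $h(v)$ and $\bar R$ are unchanged as well.
\end{proof}

\section{Easily solvable cases on a tree}\label{sec:cases}

We begin with the schedule.

\begin{lemma}\label{lem:schedule}
Let $X_1,\dots,X_k$, $k\geqslant0$, be distinct blocks at a node $v$ such that
\begin{align}
\sum_{i=1}^k d(X_i)&\geqslant L(v),\label{eq:outside}\\
\sum_{i=1}^j a(X_i)+\sum_{i=j}^k b(X_i)&\leqslant C(v)+2t(X_j)
\qquad(j=1,\dots,k).\label{eq:inside}
\end{align}
Given these blocks, a normal schedule can be constructed in $O(n)$ time.
\end{lemma}

\begin{proof}
Put $h=h(v)$, $A=\sum_i a(X_i)$ and $B=\sum_i b(X_i)$. Let $Q$ be the route
that follows the path from $v_0$ to $v$ and, at each node of this path
including its ends, serves all blocks except $X_1,\dots,X_k$ and the branch
leading towards $v$. This route covers exactly the jobs outside
$X_1,\dots,X_k$. It uses the edges of the path once, and all other edges
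outside these blocks twice. So, run in either direction, it takes $M_1$ and
$M_2$ the times
\[q_1=\ell_1+T^*-h-A,\qquad q_2=\ell_2+T^*-h-B.\]
Consider the following schedule, in which the blocks are served in the order
of their indices.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
$M_1$ & go to $v$ & serve $X_1,\dots,X_k$ & run $Q$ backwards\\
 & $[0,h]$ & $[h,\,h+A]$ & $[\bar R-q_1,\,\bar R]$\\
\hline
$M_2$ & run $Q$ & serve $X_1,\dots,X_k$ & go to $v_0$\\
 & $[0,q_2]$ & $[\bar R-h-B,\,\bar R-h]$ & $[\bar R-h,\,\bar R]$\\
\hline
\end{tabular}
\end{center}
The three intervals of $M_i$ follow one another because
$\ell_i+T^*\leqslant\bar R$; any gap is spent waiting at $v$. Both machines
are at the depot at time $\bar R$. It remains to check that the two operations
of a job do not overlap.

A job on $Q$ is finished by $M_2$ by time $q_2$, and is started by $M_1$ no
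earlier than $\bar R-q_1$. By \eqref{eq:outside},
\[q_1+q_2=W(v_0)-2h-(A+B)\leqslant\bar R,\]
so there is no overlap.

A job of $X_j$ is finished by $M_1$ by time
$h+\sum_{i=1}^j a(X_i)-t(X_j)$, and is started by $M_2$ no earlier than
$\bar R-h-\sum_{i=j}^k b(X_i)+t(X_j)$. By \eqref{eq:inside}, the first time
does not exceed the second.
\end{proof}

We apply the lemma either to one block or to all blocks but one.

\begin{lemma}\label{lem:criteria}
A normal schedule can be constructed in $O(n)$ time if some node $v$, which
need not be given, satisfies one of the following conditions:
\begin{enumerate}
\item[\textup{(A)}] $L(v)\leqslant d(X)\leqslant C(v)+2t(X)$ for some block
$X$ at $v$;
\item[\textup{(B)}] $W(v)-D(v)\geqslant L(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition (A) is the hypothesis of Lemma~\ref{lem:schedule} for $k=1$.

Under (B), let $X_0$ be a block at $v$ that maximizes $\min\{a(X),b(X)\}$.
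List the other blocks at $v$ as $X_1,\dots,X_k$, putting those with
$a(X)\leqslant b(X)$ first. Their total length is at least $W(v)-D(v)$, which
gives \eqref{eq:outside}. Now fix $j\geqslant1$.
\begin{itemize}
\item If $a(X_j)\leqslant b(X_j)$, then $a(X_j)\leqslant b(X_0)$, and
$a(X_i)\leqslant b(X_i)$ for $1\leqslant i<j$. So the left side of
\eqref{eq:inside} is at most $\sum_{i=0}^k b(X_i)$.
\item Otherwise $b(X_j)\leqslant a(X_0)$, and $b(X_i)<a(X_i)$ for $i>j$. So
the left side of \eqref{eq:inside} is at most $\sum_{i=0}^k a(X_i)$.
\end{itemize}
Both sums are at most $C(v)$ by \eqref{eq:local}, and
Lemma~\ref{lem:schedule} applies.

The tree has $n+|E|\leqslant2n$ blocks in all. One pass down the tree computes
$h$, and one pass up computes every $a(X)$ and $b(X)$. Thus testing (A) and
(B) at all nodes, and then listing the blocks, takes $O(n)$ time.
\end{proof}

The main theorem now follows by inspection of its three conditions.

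\begin{theorem}[Chernykh and Lgotina {\cite[Theorem~4.3]{ChLg}}]
\label{theo:main}
Suppose that an instance $I$ of $RO2|G=tree|R_{\max}$ has a reduction
$\tilde I$ with
\begin{enumerate}
\item only one node, or
\item an overloaded edge, or
\item a superoverloaded node.
\end{enumerate}
Then a normal schedule for $I$ can be constructed in $O(n)$ time.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:invariance}, condition (B) passes from $\tilde I$ to
$I$. So does condition (A) for a branch, since the branch through $[v,u]$ has
length $W(u)+4\tau([v,u])$ in both instances. By Lemma~\ref{lem:criteria} it
suffices to verify one of these conditions in $\tilde I$.
\begin{enumerate}
\item All blocks at $v_0$ are jobs, so $D(v_0)\leqslant\bar R$. This is (B) at
$v_0$.
\item Let $e=[v,u]$ and $J_j$ be as in Definition~\ref{def:over}. The branch
through $e$ has length $d_j+4\tau(e)$. It satisfies (A), because
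\eqref{eq:LC} and \eqref{eq:local} give
\[L(v)\leqslant C(v)<d_j+4\tau(e)\leqslant C(u)+4\tau(e)=C(v)+2\tau(e).\]
\item A longest block at the superoverloaded node $v$ belongs to at most one
of the three sets. Two of the sets avoid it, so
$W(v)-D(v)>C(v)\geqslant L(v)$. This is (B).\qedhere
\end{enumerate}
\end{proof}

The algorithm sees only $I$. It needs neither the reduction $\tilde I$ nor the
three sets of Definition~\ref{def:over}.

\section{Sufficient conditions on the original instance}\label{sec:conditions}

The next statement contains \cite[Theorem~5.3]{ChLg}. There, the left
inequality of condition~3 is strict. Also, condition~4 there requires
$W(v)>\frac32C(v)+D(v)$, together with $v\ne v_0$ and $W(u)\leqslant C(u)$ for
every child $u$ of $v$.

\begin{theorem}\label{theo:conditions}
A normal schedule for an instance of $RO2|G=tree|R_{\max}$ can be constructed
in $O(n)$ time under any of the following conditions:
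\begin{enumerate}
\item the jobs at the depot have total length greater than $\bar R$;
\item $W(u)\leqslant C(u)$ for every child $u$ of the depot;
\item $C(u)-2\tau(e)\leqslant W(u)\leqslant C(u)$ for some edge $e=[v,u]$,
where $u$ is a child of $v$;
\item $W(v)\geqslant C(v)+D(v)$ for some node $v$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:criteria} and inequality \eqref{eq:LC}. Recall that (B)
at $v_0$ means $D(v_0)\leqslant\bar R$, and that no job is longer than
$\bar R$.
\begin{enumerate}
\item Since $W(v_0)\leqslant2\bar R$, every branch at $v_0$ is shorter than
$\bar R$. So (B) holds at $v_0$.
\item Every block $X$ at $v_0$ has $d(X)\leqslant\bar R+2t(X)$. If one of them
is longer than $\bar R$, it satisfies (A). Otherwise (B) holds at $v_0$.
\item Adding $4\tau(e)$ shows that the branch $X$ through $e$ has
$C(v)\leqslant d(X)\leqslant C(v)+2\tau(e)$. So (A) holds.
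\item Here (B) holds at $v$.\qedhere
\end{enumerate}
\end{proof}

\begin{example}\label{ex:tight}
Condition~4 is tight. Take one edge $[v_0,v]$ with travel time $1$, and an
integer $y\geqslant3$. Place a job with $(a_j,b_j)=(2,0)$ at $v_0$, and two
jobs with $(a_j,b_j)=(y-1,y)$ at $v$. Then $\ell_1=\ell_2=2y$,
$\bar R=2y+2$, $C(v)=2y$, $D(v)=2y-1$, and
\[W(v)=C(v)+D(v)-1.\]
In a normal schedule each machine would cross the edge just twice and never
idle. So $M_2$ would process the jobs at $v$ in $[1,y+1]$ and $[y+1,2y+1]$.
Machine $M_1$ would process one of them in $[3,y+2]$ or in $[y,2y-1]$,
according as it does the depot job first or last. Either interval overlaps
both intervals of $M_2$, so no normal schedule exists. Letting $y$ grow shows
that neither coefficient on the right side of condition~4 can be replaced by a
constant below $1$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

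The three solvable outcomes of the reduction in \cite{ChLg}, and the four
sufficient conditions given there, all come from the schedule of
Lemma~\ref{lem:schedule}. The remaining outcome in \cite{ChLg} is a chain
ending in a node with two jobs that cannot be validly aggregated.
Example~\ref{ex:tight} is of this kind, so that outcome cannot be added to
Theorem~\ref{theo:main}.

Our proof uses the tree structure to ensure that a direct trip to $v$, the
chosen blocks and the route $Q$ together make a shortest tour. On a cycle a
shortest tour need not begin with a shortest path to $v$, so the argument does
not carry over directly to the question about cycles raised in \cite{ChLg}.

\end{document}
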